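\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E\,}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\bb}{\mathbf b}
\newcommand{\dd}{\mathbf d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title[Cotype and the Littlewood--Offord problem]{Cotype and infinitely divisible bounds in the Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"otze and Zaitsev bounded the concentration function of a weighted sum of i.i.d.\ real random variables, with weights in $\R^d$, by that of a symmetric compound Poisson law whose jumps are the weights and their negatives. Their constant depends on $d$. We allow the intensity of the Poisson law to be lowered by a constant factor, and show that such a bound then holds in a Banach space if and only if the space has finite cotype. The constants depend only on the cotype exponent and the cotype constant. The proof starts from a sharp inequality, valid for arbitrary closed sets, which compares a sum of independent vectors with its symmetrized and randomly thinned version.
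\end{abstract}

\maketitle

The purpose of this paper is to find the Banach spaces in which the bounds of Eliseeva and Zaitsev \cite{EZ} and G\"otze and Zaitsev \cite{GZ} hold with no dependence on the dimension.

Let $E$ be a real Banach space and $B=\{x\in E:\|x\|\le1/2\}$. The concentration function of a distribution $F$ on $E$ is
$$Q(F,\tau)=\sup_{x\in E}F\{x+\tau B\},\qquad Q(F,\infty)=1.$$
Take i.i.d.\ real random variables $X,X_1,\dots,X_n$ and weights $a_1,\dots,a_n\in E$. The Littlewood--Offord problem asks for upper bounds on $Q(F_a,\tau)$, where $F_a$ is the law of $\sum_kX_ka_k$.

Bounds that use only the lengths of the weights are known in all normed spaces (Kleitman \cite{Kl}, Kanter \cite{Kan}). Bounds that reflect the arithmetic of the weights are usually obtained with characteristic functions, as in Hal\'asz \cite{Hal}, Friedland and Sodin \cite{FS}, and Rudelson and Vershynin \cite{RV}. Friedland, Giladi and Gu\'edon \cite{FGG} extended this method to arbitrary norms on $\R^d$, with a factor exponential in $d$ and a volume ratio in the result.

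We use the following notation. For a random vector $U$, put $\widetilde U=U-U'$, where $U'$ is an independent copy of $U$. Let $G$ be the law of $\widetilde X$ and $p(\delta)=G\{z:|z|\ge\delta\}$. For $\lambda\ge0$, let $H^\lambda$ be the infinitely divisible law with characteristic function
$$\exp\Big(-\frac\lambda2\sum_{k=1}^n\big(1-\cos\langle t,a_k\rangle\big)\Big),\qquad t\in E^*.$$
A \emph{$\theta$-random subset} of a finite set contains each element independently with probability $\theta$. For a vector $\xi$, we obtain $\xi_T$ by replacing the coordinates outside $T$ by zeros. We write $\xi^{(\theta)}=\xi_T$ when $T$ is $\theta$-random and independent of $\xi$. The vectors $\sigma$ and $g$ consist of independent symmetric signs and of independent standard normal variables, respectively.

The space $E$ has \emph{cotype} $q\in[2,\infty)$ with constant $\kappa$ if
\begin{equation}\label{cot}
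\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le\kappa\Big(\E\Big\|\sum_i\sigma_ix_i\Big\|^2\Big)^{1/2}
\end{equation}
for all finite families $x_i\in E$. The letters $c,C$ denote positive quantities that depend at most on $q$ and $\kappa$ and may change from line to line.

For Euclidean $\R^d$, it is proved in \cite{EZ} and \cite[Corollary~1]{GZ} that
\begin{equation}\label{old}
Q(F_a,\tau)\le C(d)\,Q\big(H^{p(\tau/\varepsilon)},\varepsilon\big),\qquad\tau,\varepsilon>0
\end{equation}
(there $p$ is defined with a strict inequality). This bound and its refinement \cite[Theorem~1]{GZ} are what allow Arak's inequalities to be applied to weighted sums, see \cite{GEZ}, \cite{GZ24}. Note that the concentration function on the right enters to the first power, however small it is. Our main result keeps this feature and removes the dimension.

\begin{theorem}\label{t1}
Let $E$ have cotype $q<\infty$ with constant $\kappa$. Then, for every law of $X$, all $n$, all $a_1,\dots,a_n\in E$ and all $\tau,\varepsilon>0$,
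\begin{equation}\label{main}
Q(F_a,\tau)\le C\,H^{c\,p(\tau/\varepsilon)}\{\varepsilon B\}\le C\,Q\big(H^{c\,p(\tau/\varepsilon)},\varepsilon\big).
\end{equation}
Conversely, suppose that $E$ has no finite cotype, and let $X$ be a symmetric sign. Then, for any $\lambda,\varepsilon,\beta>0$, there are weights in $E$ such that $Q(F_a,4)=1$ and $Q(H^\lambda,\varepsilon)<\beta$.
\end{theorem}

Thus \eqref{main} holds in $L_q$ and in the Schatten classes $S_q$ for $1\le q<\infty$. It fails for the supremum norm and for the operator norm in infinite dimensions, even if the radius is enlarged.

Because of the factor $c$ in the intensity, \eqref{main} does not contain \eqref{old} for fixed $d$. This factor cannot be omitted in general. In $\ell_q$, $q>2$, take $X=\pm1/2$ with equal probabilities, the unit vectors as weights, and $\tau=\varepsilon=n^{1/q}$. Then $Q(F_a,\tau)=1$ and $p(1)=1/2$. The first $n$ coordinates under $H^{c/2}$ have $q$-th absolute moment at least $c/4$. By the law of large numbers, the first inequality in \eqref{main} forces $c\le2^{2-q}$.

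The integral bound of \cite{GZ} extends as well.

\begin{corollary}\label{c1}
Let $E$ satisfy \eqref{cot}. Let $W$ be a probability measure on $\R$ and $\lambda>0$, with $\lambda W\le G$. Then, for $\tau>0$,
$$Q(F_a,\tau)\le C\int_\R Q\big(H^{c\lambda},\tau/|z|\big)\,W\{dz\}.$$
\end{corollary}

Indeed, let $\delta$ be a median of $|z|$ under $W$. The integral is at least $\frac12Q(H^{c\lambda},\tau/\delta)$, which settles the case $\delta=0$. If $\delta>0$, then $p(\delta)\ge\lambda/2$, and we apply \eqref{main} with $\varepsilon=\tau/\delta$.

The next inequality needs no assumption on the norm.

\begin{theorem}\label{t2}
Let $U_1,\dots,U_n$ be independent random vectors in a finite-dimensional space, let $K$ be a closed set, and let $T$ be an independent $\frac12$-random subset of $\{1,\dots,n\}$. Then
$$\PP\Big(\sum_{k=1}^nU_k\in K\Big)\le\PP\Big(\sum_{k\in T}\widetilde U_k\in K-K\Big).$$
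The number $1/2$ cannot be replaced by a larger one.
\end{theorem}

It will be convenient to measure balls by their radii, so put
$$\QQ(U,s)=\sup_x\PP(\|U-x\|\le s).$$
For signs, Theorem~\ref{t2} says that in every normed space
\begin{equation}\label{signs}
\QQ\Big(\sum_k\sigma_kb_k,\,s\Big)\le\PP\Big(\Big\|\sum_k\sigma_k^{(1/4)}b_k\Big\|\le s\Big).
\end{equation}
Together with Theorem~\ref{t1}, this gives a contraction principle for small balls.

\begin{corollary}\label{c2}
Let $E$ satisfy \eqref{cot}. Then, with $\theta=c\,p(\tau/\varepsilon)$,
$$Q(F_a,\tau)\le C\,\PP\Big(\sum_k\sigma_k^{(\theta)}a_k\in\varepsilon B\Big).$$
\end{corollary}

To see this, note that $H^\lambda$ is the law of $\sum_kY_ka_k$, where the $Y_k$ are independent sums of a Poisson$(\lambda/2)$ number of signs. For $\lambda\le1$, the set of indices with at least one sign contains a $(\lambda/4)$-random set. Keep one sign for each index of this set, condition on everything else, and apply \eqref{signs}. We do not know whether Corollary~\ref{c2} holds for all $X$ without the cotype assumption.

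The proof of \eqref{old} replaces a ball by a positive definite kernel. This cannot be done uniformly in the dimension by a function of the norm: on $L_q$ with $q>2$, every continuous positive definite function of the norm is constant \cite{BDK}. Instead, we attach an effective dimension $r$ to the weights. Each random thinning of the weights gains a factor $e^{-cr}$ (Lemma~\ref{gain}). On the other hand, at a total cost $e^{C(r+1)}$, the weights can be moved into a subspace of dimension $C(r+1)$, treated there with characteristic functions, and moved back (Lemmas~\ref{lin}--\ref{loss}). A bounded number of thinnings pays this cost.

For hyperplanes, the comparison of signs with thinned signs is due to Kahn, Koml\'os and Szemer\'edi \cite{KKS}, who built on \cite{Hal}. For subspaces, a gain exponential in the codimension was obtained by Hunter, Kwan, Sauermann and Sawhney \cite{HKSS}. These proofs use Fourier analysis; Lemma~\ref{gain} is an analogue for balls, proved with entropy. For identically distributed vectors, inequality \eqref{cs} below is essentially contained in Li and Madiman \cite[Theorem~3.1]{LM}. Lemma~\ref{mp} is a variant of the Maurey--Pisier comparison of random series \cite{MP}. Lemma~\ref{lin} uses an extremal problem modelled on Bobkov's maximal Gaussian measure position \cite{Bob}, and an entropy argument in the spirit of Ball and Nguyen \cite{BN}.
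\medskip

\noindent{\bf Proof of Theorem~\ref{t2}.}
Let $U,V$ be independent, and put $u(x)=\PP(x+V\in K)$ and $v(y)=\PP(U+y\in K)$. Both $u(U)$ and $v(V)$ are almost surely positive on $\{U+V\in K\}$. If $x+y\in K$, then $\PP(x-U'\in K-K)\ge v(y)$. Average this over $y$ with respect to the law of $V$ given $x+V\in K$, and then over $x$. We get
\begin{equation}\label{ratio}
\PP(\widetilde U\in K-K)\ge\E\Big[\mathbf 1\{U+V\in K\}\,\frac{v(V)}{u(U)}\Big].
\end{equation}
Exchanging $U$ and $V$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{cs}
\PP(U+V\in K)^2\le\PP(\widetilde U\in K-K)\,\PP(\widetilde V\in K-K).
\end{equation}
Apply \eqref{cs} to the sums over $T$ and over its complement $T^c$. Bound the geometric mean by the arithmetic mean and average over $T$. Since $T^c$ has the same law as $T$, the inequality follows.

If the $U_k$ are uniform on $\{0,1\}$, $n$ is even, $K=\{n/2\}$ and $T$ is $\theta$-random, then the two sides are asymptotic to $(\pi n/2)^{-1/2}$ and $(\pi\theta n)^{-1/2}$. Hence $\theta\le1/2$ is necessary. $\square$\medskip

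Taking $U$ and $V$ with law $H^{\lambda/2}$ in \eqref{cs}, we also get
\begin{equation}\label{centre}
Q(H^\lambda,\varepsilon)\le H^\lambda\{2\varepsilon B\}.
\end{equation}

We now prepare the proof of \eqref{main}. We may assume that $E$ is finite-dimensional, by passing to the span of the weights and the centre of the ball. Throughout, $E$ satisfies \eqref{cot}. A family $b=(b_k)$ in $E$ is identified with the map $\bb x=\sum_kx_kb_k$. On $\R^n$, the symbols $|\cdot|$ and $\dist$ refer to the Euclidean norm, and $\gamma$ is the law of $g$. For a seminorm and a subspace $L$, put $\|x\|_{/L}=\inf_{y\in L}\|x-y\|$. Shannon entropy and differential entropy are both denoted by $\Ent$.

Let $\zeta$ have independent coordinates with density $1/(\pi\cosh u)$. This density is log-concave and lies between $e^{-|u|}/\pi$ and $2e^{-|u|}/\pi$. Call a vector $\xi$ \emph{admissible} if it has independent symmetric coordinates, each of which is either bounded by $1$ or stochastically smaller than $\zeta_1$ in absolute value. Since $\E|\zeta_1|>1$, replacing one coordinate at a time gives
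\begin{equation}\label{cx}
\E\phi(\xi)\le\E\phi(\zeta)\qquad\text{for admissible $\xi$ and convex $\phi\ge0$.}
\end{equation}
The vector $g$ is admissible, because $e^{-u^2/2}\cosh u$ decreases in $|u|$.

We freely use Anderson's inequality, Pr\'ekopa's theorem and Gaussian concentration. We also use that a ball of radius $R$ in an $r$-dimensional seminormed space has an $s$-net of at most $(1+2R/s)^r$ points. The other known results that we need are collected in one lemma.

\begin{lemma}\label{known}
The following statements hold with absolute constants.

{\rm(a)} {\rm(\cite{PT})} If $D\subset\R^n$ is symmetric, compact and convex, and $k\ge1$ is an integer, then there is a subspace $W$ of codimension at most $k$ such that $|f|\le Ck^{-1/2}\,\E\sup_{h\in D}\langle h,g\rangle$ for all $f\in D\cap W$.

{\rm(b)} {\rm(\cite{Tal}, \cite{Mau})} Let $\omega(x)=\sum_k\min(x_k^2,|x_k|)$. There is $c_0\in(0,1]$ such that, for every Borel set $A\subset\R^n$,
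\begin{gather*}
\E\dist^2(\sigma,\conv A)\le-16\log\PP(\sigma\in A),\\
\E\dist^2(g,A)\le-4\log\gamma(A),\\
\E\exp\Big(c_0\inf_{y\in A}\omega(\zeta-y)\Big)\le1/\PP(\zeta\in A).
\end{gather*}

{\rm(c)} {\rm(\cite{Roy}, \cite{CFM})} For closed symmetric convex sets $K,K'$, we have $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$, and the function $u\mapsto\gamma(e^uK)$ is log-concave.

{\rm(d)} {\rm(\cite{BN})} Let $Z$ be centred and log-concave with identity covariance, and let $Z'$ be an independent copy. If $\operatorname{Var}f(Z)\le P\,\E|\nabla f(Z)|^2$ for all smooth $f$, then
$$\Ent g-\Ent Z\le CP\Big(\Ent\frac{Z+Z'}{\sqrt2}-\Ent Z\Big).$$
\end{lemma}

The last inequality in (b) is proved in \cite{Mau} for the two-sided exponential law. It passes to $\zeta$ because, by the above bounds on the density, $\zeta_1$ is a $2$-Lipschitz function of a two-sided exponential variable.

In the next two lemmas, $\|\cdot\|$ is a seminorm on $\R^n$ satisfying \eqref{cot}, for example $x\mapsto\|\bb x\|$. For $t>0$, put
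$$N_t(x)=\min_{y\in\R^n}\big(\|x-y\|^2+|y|^2/t^2\big)^{1/2},\qquad S_t(\xi)=\big(\E N_t(\xi)^2\big)^{1/2}.$$
The seminorm $N_t$ decreases in $t$ and is $(1/t)$-Lipschitz. The minimizer $y(x)$ is unique and odd in $x$. If $\xi$ has independent symmetric coordinates, then $S_t(\xi_T)\le S_t(\xi)$ by Jensen's inequality.

\begin{lemma}\label{sub}
For every $t>0$ there is a subspace $L\subset\R^n$ such that $\dim L\le C(1+t^2S_t(g)^2)$ and $\|x\|_{/L}\le2N_t(x)$ for all $x$.
\end{lemma}

\noindent{\bf Proof.}
Let $K^\circ$ be the polar of the unit ball and $D=\{f\in K^\circ:|f|\le1/t\}$. Then $\sup_{f\in D}\langle f,g\rangle\le2N_t(g)$. By Lemma~\ref{known}(a), there is a subspace $W$ of the required codimension with $|f|\le1/(2t)$ on $D\cap W$. By homogeneity, $|f|\le1/t$ on $K^\circ\cap W$. For $L=W^\perp$, duality gives $\|y\|_{/L}\le|y|/t$. Hence $\|x\|_{/L}\le\|x-y\|+|y|/t$ for all $y$. $\square$\medskip

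The seminorm $N_t$ is a quotient norm, and cotype does not in general pass to quotients. The next lemma shows that enough of it remains. This is the only place where \eqref{cot} is used directly.

\begin{lemma}\label{mp}
For $t>0$ and $0<\theta\le1$,
\begin{gather}
S_t(g^{(\theta)})\le2e^{-c\sqrt{\log(1/\theta)}}\max\{S_t(g),1/t\},\label{decay}\\
S_t(g)\le S_t(\zeta)\le CS_t(\sigma)+1/t.\label{comp}
\end{gather}
\end{lemma}

\noindent{\bf Proof.}
After rescaling the seminorm, it suffices to prove \eqref{decay}, without the maximum, for a parameter $t_0\ge1$ with $S_{t_0}(g)\le1$. Put $m=\lceil(1800\kappa)^q\rceil$, and let $A\ge400\sqrt m$ be sufficiently large in terms of $m$.

\emph{Step 1.} Let $t\ge t_0$, let $I$ be a set of indices, and suppose that $S_t(g_I)\le s$, where $0<s\le1$. Put $t'=At/s$. We claim that there are no $m$ disjoint sets $I_1,\dots,I_m\subset I$ with $S_{t'}(g_{I_i})>s/8$ for all $i$.

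Suppose that there are. Write $g_{I_i}=x_i+y_i$, where $y_i$ is the minimizer for $N_t$. Then $\E(\|x_i\|^2+|y_i|^2/t^2)\le s^2$. Lemma~\ref{sub} with parameter $\sqrt m\,t$ gives a subspace $L$ with $\dim L\le Ct^2$ and
$$\|x\|_{/L}\le2\min\{N_t(x),\,|x|/(\sqrt m\,t)\}.$$
For $\beta\in\{\pm1\}^m$, put $x_\beta=\sum_i\beta_ix_i$, and let $\mathbf E_\beta$ denote the average over $\beta$. Since $x_\beta=\sum_i\beta_ig_{I_i}-\sum_i\beta_iy_i$, we have $\E\mathbf E_\beta\|x_\beta\|_{/L}^2\le(4s)^2$. Hence the event
$$\Omega=\Big\{\mathbf E_\beta\|x_\beta\|_{/L}^2\le64s^2,\quad\sum_i\big(\|x_i\|^2+|y_i|^2/t^2\big)\le4ms^2\Big\}$$
has probability at least $1/2$.

On $\Omega$ we have $\|x_\beta\|\le2ms$. Fix an $s$-net of the ball of radius $4ms$ in $L$, with at most $(1+8m)^{\dim L}$ points. Let $f_\beta$ be a point of the net nearest to $x_\beta$, so that $\|x_\beta-f_\beta\|\le\|x_\beta\|_{/L}+s$. The family $(f_\beta)_\beta$ takes at most $e^{Ct^2}$ values, where $C$ does not depend on $A$.

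Take an independent copy of the whole construction and mark it by primes. With probability at least $\frac14e^{-Ct^2}$, both $\Omega$ and $\Omega'$ occur and $f_\beta=f'_\beta$ for all $\beta$. In that case $\mathbf E_\beta\|x_\beta-x_\beta'\|^2\le(18s)^2$. By \eqref{cot}, some $i$ then satisfies $\|x_i-x_i'\|\le s/100$. Also $|y_i-y_i'|/t'\le4\sqrt m\,s/A\le s/100$. Since $g_{I_i}-g'_{I_i}$ has the law of $\sqrt2\,g_{I_i}$, there is a fixed $i$ for which
$$\PP\big(N_{t'}(g_{I_i})\le s/50\big)\ge e^{-Ct^2}/(4m).$$
On the other hand, $N_{t'}$ has Lipschitz constant at most $s/(At)$. The Gaussian Poincar\'e inequality gives $\E N_{t'}(g_{I_i})\ge s/8-s/A\ge s/10$. By Gaussian concentration, the same probability is at most $e^{-A^2t^2/400}$. As $t\ge1$, this is a contradiction for large $A$.

\emph{Step 2.} Put $M=32m$ and partition $I$ at random into $M$ blocks. Each block $I'$ is a $(1/M)$-random subset of $I$ and satisfies $S_{t'}(g_{I'})\le s$. By Step~1,
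$$\E N_{t'}(g_{I'})^2\le s^2/64+s^2m/M\le s^2/16.$$
Define $t_{j+1}=A2^jt_j$ and $\alpha_j=S_{t_j}(g^{(M^{-j})})^2$. Condition on an $M^{-j}$-random set $I$, and apply the last inequality with $t=t_j$ and $s=\max\{S_{t_j}(g_I),2^{-j}\}$. This gives $\alpha_{j+1}\le(\alpha_j+4^{-j})/16$. By induction, $\alpha_j\le4^{-j}$.

\emph{Step 3.} If $\xi$ has independent, symmetric, square integrable coordinates, then
\begin{equation}\label{thin}
S_{\sqrt\theta\,t}(\xi^{(\theta)})\le S_t(\xi).
\end{equation}
Indeed, let $y=y(\xi)$ be the minimizer for $N_t$, so that $\E y=0$. For fixed $T$ we have $\xi_T=\E[\xi-y\mid\xi_T]+\E[y\mid\xi_T]$. By Jensen's inequality, the mean square seminorm of the first term is at most $\E\|\xi-y\|^2$. Let $y=\sum_{J\ne\emptyset}y^J$ be the Hoeffding decomposition. Averaged over a $\theta$-random $T$, the mean square length of the second term equals $\sum_J\theta^{|J|}\,\E|y^J|^2\le\theta\,\E|y|^2$. This proves \eqref{thin}.

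By Step~2 and \eqref{thin}, we have $S_{t_0}(g^{(\theta)})\le2^{-j}$ whenever $\theta\le M^{-j}(t_0/t_j)^2$. This threshold is at least $e^{-Cj^2}$, and \eqref{decay} follows.

\emph{Step 4.} The first inequality in \eqref{comp} is a case of \eqref{cx}. Write
$$\zeta_k=\int_0^\infty\operatorname{sign}(\zeta_k)\,\mathbf 1\{|\zeta_k|>u\}\,du,$$
and put $\theta(u)=\PP(|\zeta_1|>u)\le2e^{-u}$. Minkowski's inequality gives $S_t(\zeta)\le\int_0^\infty S_t(\sigma^{(\theta(u))})\,du$. By Jensen's inequality, the integrand is at most $S_t(\sigma)$ and at most $2S_t(g^{(\theta(u))})$. Use the first bound for $u\le C$, and the second together with \eqref{decay} for $u>C$. If $C$ is large enough, we get
$$S_t(\zeta)\le CS_t(\sigma)+\tfrac12\big(S_t(\zeta)+1/t\big),$$
which proves \eqref{comp}. $\square$\medskip

We can now define the effective dimension. Given $\rho,\theta\in(0,1]$, let $r(b)$ be the least dimension of a subspace $L\subset E$ with
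\begin{equation}\label{rdef}
\E\|\bb g^{(\theta)}\|_{/L}\le\rho.
\end{equation}
It does not increase if some of the $b_k$ are deleted or multiplied by numbers from $[0,1]$.

\begin{lemma}\label{gain}
For every $\rho\in(0,1]$ there is $\theta=\theta(\rho,q,\kappa)>0$ such that, for all families $b$,
$$\QQ(\bb\sigma,1)\le e^{1-c\,r(b)}\,\PP\big(\|\bb\sigma^{(1/8)}\|\le1\big).$$
\end{lemma}

\noindent{\bf Proof.}
Fix $v\in E$ such that $A=\{x\in\{\pm1\}^n:\|\bb x-v\|\le1\}$ is not empty. Let $Z$ be uniform on $A$. Then $D_T=|T|\log2-\Ent Z_T$ is the relative entropy of $Z_T$ with respect to $\sigma_T$. Apply \eqref{ratio} to $U=\sigma_T$, $V=\sigma_{T^c}$ and the set $A$. After division by $\PP(\sigma\in A)$, the two functions in \eqref{ratio} become the densities of $Z_T$ and $Z_{T^c}$ with respect to the uniform laws. Jensen's inequality gives
$$\PP(\widetilde\sigma_T\in A-A)\ge\PP(\sigma\in A)\exp(D_{T^c}-D_T).$$
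Let $\Delta(u)$ be the mean of $D_T$ over a $u$-random $T$, and put $h=\Delta(3/4)-\Delta(1/4)$. Averaging over a $\frac14$-random $T$, we obtain
\begin{equation}\label{eh}
\PP\big(\|\bb\sigma^{(1/8)}\|\le1\big)\ge e^h\,\PP(\sigma\in A).
\end{equation}
It remains to show that $r(b)\le C(h+1)$.

The derivative
$$\Delta'(u)=\sum_k\E\big[\log2-\Ent(Z_k\mid Z_{T\setminus\{k\}})\big],$$
where $T$ is $u$-random, is nonnegative and nondecreasing. Since $\Delta(0)=0$, we get $\Delta'(1/4)\le2h$ and $\Delta(1/4)\le h/2$. From now on $T$ is $\frac14$-random. For fixed $T$, put $\mu_T(x)=\E[Z_{T^c}\mid Z_T=x]$ and $\beta_T=\E|\mu_T(Z_T)|^2$. By Pinsker's inequality, the mean of $\beta_T$ is at most $2\Delta'(1/4)\le4h$.

Let $A_T$ be the set of values $x$ of $Z_T$ with $|\mu_T(x)|^2\le2\beta_T$. Then $\PP(Z_T\in A_T)\ge1/2$, and the data processing inequality gives
$$-\log\PP(\sigma_T\in A_T)\le2D_T+2\log2.$$
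Since $x+\mu_T(x)\in\conv A$, every point of $\conv A_T$ lies within distance $\sqrt{2\beta_T}$ of $\conv A$. Applying Lemma~\ref{known}(b) in $\R^T$ and averaging over $T$, we get
$$\E\dist^2(\sigma^{(1/4)},\conv A)\le C(h+1).$$
The vector $\sigma^{(1/4)}$ is symmetric, and $\frac12(\conv A-\conv A)\subset K:=\{x:\|\bb x\|\le1\}$. Hence the same bound holds with $K$ in place of $\conv A$.

Take the seminorm $\|\bb x\|$ and $t=\sqrt{h+1}$. Since $\sigma=4\,\E[\sigma^{(1/4)}\mid\sigma]$, we have $S_t(\sigma)\le4S_t(\sigma^{(1/4)})\le C$. By \eqref{comp}, $S_t(g)\le C$. By \eqref{decay}, $2S_t(g^{(\theta)})\le\rho$ for a suitable $\theta(\rho,q,\kappa)$. The image under $\bb$ of the subspace from Lemma~\ref{sub} therefore satisfies \eqref{rdef}, and its dimension is at most $C(h+1)$. $\square$\medskip

The next lemma turns approximation by a subspace into linear approximation. It holds in any normed space, with an absolute constant.

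\begin{lemma}\label{lin}
Let $L\subset E$, $\dim L=r$ and $\E\|\bb g\|_{/L}\le1/8$. Then there is an $n\times n$ matrix $R$ such that
$$\rank(\Id-R)\le C(r+1),\qquad\PP(\|\bb Rg\|\le1)\ge e^{-C(r+1)}.$$
\end{lemma}

\noindent{\bf Proof.}
For a positive semidefinite matrix $\Sigma$, put $R=(\Id+\Sigma)^{-1/2}$ and $K=\{x:\|\bb Rx\|\le1\}$. Choose $\Sigma$ to maximize
$$\log\gamma(K)-\tfrac14\log\det(\Id+\Sigma).$$
A maximizer exists, since this function is continuous and tends to $-\infty$ as $\Sigma\to\infty$. Up to an additive constant, the function equals
$$\tfrac14\log\det(\Id+\Sigma)+\log\int_{\|\bb x\|\le1}e^{-\langle(\Id+\Sigma)x,x\rangle/2}\,dx.$$
Let $Z$ have the law $\gamma$ conditioned on $K$, and let $\Gamma$ be its covariance matrix. The gradient of the function is $-\frac12\Lambda$, where $\Lambda=R(\Gamma-\frac12\Id)R$. At the maximum, $\Lambda$ is positive semidefinite and $\tr(\Lambda\Sigma)=0$, so $\Lambda\Sigma=0$. Thus $\Gamma\ge\frac12\Id$, and the eigenvalue $1/2$ of $\Gamma$ has multiplicity at least $\rank\Sigma$. By the Brascamp--Lieb inequality, $Z$ satisfies the Poincar\'e inequality with constant $1$. In particular $\Gamma\le\Id$, and
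\begin{equation}\label{rk}
\rank(\Id-R)=\rank\Sigma\le2\tr(\Id-\Gamma).
\end{equation}

Since $R^2\le\Id$, we have $\E\|\bb Rg\|_{/L}\le1/8$. By Markov's inequality and Lemma~\ref{known}(c),
$$\PP\big(\|\bb Rg\|\le2,\ \|\bb Rg\|_{/L}\le1/4\big)\ge\tfrac12\gamma(2K).$$
The set $\{x\in E:\|x\|\le2,\ \|x\|_{/L}\le1/4\}$ is covered by $19^r$ balls of radius $1/2$. Anderson's inequality therefore gives
\begin{equation}\label{dbl}
\gamma(2K)\le2\cdot19^r\,\gamma(K/2).
\end{equation}
The derivative of the concave function $\log\gamma(e^uK)$ at $u=0$ is $\tr(\Id-\Gamma)$. By \eqref{dbl}, it is at most $5(r+1)$. With \eqref{rk}, this proves the bound on the rank.

The relative entropy of $Z$ with respect to $\gamma$ is $-\log\gamma(K)$. The vector $(Z+Z')/\sqrt2$ has the same covariance as $Z$. It lies in $2K$, so its relative entropy is at least $-\log\gamma(2K)$. Hence, by \eqref{dbl},
$$\Ent\frac{Z+Z'}{\sqrt2}-\Ent Z\le\log\frac{\gamma(2K)}{\gamma(K)}\le3(r+1).$$
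The vector $\Gamma^{-1/2}Z$ satisfies the assumptions of Lemma~\ref{known}(d) with $P=2$. So $\Ent(\Gamma^{1/2}g)-\Ent Z\le C(r+1)$. Finally,
$$-\log\gamma(K)=\Ent(\Gamma^{1/2}g)-\Ent Z+\tfrac12\tr(\Gamma-\Id-\log\Gamma).$$
The last trace is at most $\tr(\Id-\Gamma)$, because the eigenvalues of $\Gamma$ lie in $[1/2,1]$. $\square$

\begin{lemma}\label{pert}
Let $\bb,\dd:\R^n\to E$ be linear, and let $\PP(\|\dd g\|\le1)\ge e^{-r}$ with $r\ge1$. If $\xi,\eta$ are independent admissible vectors, then, for all $s>0$,
$$\QQ\big((\bb+\dd)(\xi+\eta),s\big)\le e^{Cr}\big(\QQ(\bb\xi,s+C)+\QQ(\bb\eta,s+C)\big).$$
\end{lemma}

\noindent{\bf Proof.}
Use the seminorm $\|\dd x\|$, with unit ball $K$, and put $t=\sqrt r$. Lemma~\ref{known}(b) gives $S_t(g)\le\sqrt5$. Since $S_t(\sigma)\le2S_t(g)$, inequality \eqref{comp} gives $S_t(\zeta)\le C$. Hence $\dist(\zeta,CK)\le C\sqrt r$ with probability at least $1/2$.

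We have $\gamma(y+K)\ge e^{-|y|^2/2}\gamma(K)$. So at most $e^{Cr}$ translates $y+K$ with $|y|\le C\sqrt r$ can be disjoint, and this Euclidean ball is covered by $e^{Cr}$ translates of $2K$. (This is the usual proof of the dual Sudakov inequality.) By Anderson's inequality for $\zeta$, there is a dilate $K_1=CK$ with
$$\alpha:=\PP(\zeta\in K_1)\ge e^{-Cr}.$$

The symmetry of $K_1$, the inequality between the arithmetic and geometric means, and the bound $\cosh(u+v)\cosh(u-v)\le\cosh^2u\,\cosh^2v$ give
$$\PP(\zeta\in y+K_1)\ge\alpha\prod_k(\cosh y_k)^{-1}\ge\alpha e^{-\omega(y)}.$$
Let $W$ be a copy of $\zeta/c_0$ independent of $\xi,\eta$. Put $K_2=(1+1/c_0)K_1$ and $h(x)=\PP(W\in x+K_2)$. For every $y\in K_1$,
$$h(x)\ge\PP\big(\zeta\in c_0(x-y)+K_1\big)\ge\alpha e^{-c_0\omega(x-y)}.$$
By Lemma~\ref{known}(b), $\E h(\zeta)^{-1}\le\alpha^{-2}$. The function $h$ is log-concave, so $1/h$ is convex. By \eqref{cx}, the same bound holds for $\xi$ and for $\eta$.

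Fix $v\in E$ and let $A=\{\|(\bb+\dd)(\xi+\eta)-v\|\le s\}$. Then
$$\PP\big(A,\ h(\eta)\ge h(\xi)\big)\le\E\frac{\mathbf 1_A\,h(\eta)}{h(\xi)}=\E\frac{\mathbf 1_A\,\mathbf 1\{W-\eta\in K_2\}}{h(\xi)}.$$
When both indicators equal $1$, the vector $\bb\eta$ is within $s+C$ of $v-(\bb+\dd)\xi-\dd W$. This point is independent of $\eta$. So the right-hand side is at most $\alpha^{-2}\QQ(\bb\eta,s+C)$. The event $h(\eta)<h(\xi)$ is treated in the same way. $\square$\medskip

From now on, $Y$ has independent coordinates with characteristic function $\exp(-(1-\cos u)/16)$. Since $\PP(|Y_1|\ge j)\le16^{-j}\le\PP(|\zeta_1|>j)$ for integers $j\ge1$, the vector $\delta Y$ is admissible for $0<\delta\le1$.

\begin{lemma}\label{loss}
There is $C_0=C_0(q,\kappa)\ge1$ with the following property. Let $\rho,\delta\in(0,1]$, and let $\E\|\bb g\|_{/L}\le2\rho$ for a subspace $L$ of dimension $r$. Let $z,z_1,\dots,z_n$ be i.i.d.\ with values in $[\delta,1]$. Then
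$$\E\QQ\Big(\sum_kz_k\sigma_kb_k,\,1\Big)\le(C/\rho)^{C(r+1)}\,\PP\big(\delta\|\bb Y\|\le C_0\rho\big),$$
where $\QQ$ is computed for fixed $z_1,\dots,z_n$.
\end{lemma}

\noindent{\bf Proof.}
By \eqref{signs}, the left-hand side is at most $\PP(\|\bb\xi\|\le1)$, where $\xi_k=z_k\sigma_k^{(1/4)}$. Apply Lemma~\ref{lin} to $\bb/(16\rho)$. This gives $\bb=\bb_0+\dd$, where the range $E_0$ of $\bb_0=\bb(\Id-R)$ has dimension $m\le C(r+1)$ and
$$\PP(\|\dd g\|\le16\rho)\ge e^{-C(r+1)}.$$
Apply Lemma~\ref{pert}, rescaled by $16\rho$, to $\xi_T$ and $\xi_{T^c}$. Averaging over a $\frac12$-random $T$, we get
\begin{equation}\label{l1}
\PP(\|\bb\xi\|\le1)\le e^{C(r+1)}\,\mathbf E_T\QQ(\bb_0\xi_T,1+C\rho).
\end{equation}

In $E_0$ we argue as in \cite{FS} and \cite{GZ}. Let $D$ be the centred ball of radius $\rho$ in $E_0$. The intersection of $E_0$ with any ball of radius $1+C\rho$ is covered by $(C/\rho)^m$ translates of $D$. The function
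$$\varphi(x)=\operatorname{vol}(D\cap(x+D))/\operatorname{vol}D$$
satisfies $2^{-m}\mathbf 1_D\le\varphi\le\mathbf 1_{2D}$. It is the characteristic function of a probability measure $\nu$ on $E_0^*$. For $t\in E_0^*$, put $t_k=\langle t,\bb_0e_k\rangle$, where $e_k$ are the unit vectors. For fixed $T$, the characteristic function of $\bb_0\xi_T$ is nonnegative. Its mean over $T$ is
$$\psi(t)=\prod_k\Big(1-\tfrac18\,\E(1-\cos zt_k)\Big)\le\E\exp\Big(-\tfrac18\sum_k(1-\cos zt_k)\Big),$$
by Jensen's inequality. The right-hand side is the characteristic function of $z\,\bb_0(Y+Y')$, with $z,Y,Y'$ independent. Therefore
\begin{align}
\mathbf E_T\QQ(\bb_0\xi_T,1+C\rho)&\le(C/\rho)^m\int\psi\,d\nu\le(C/\rho)^m\,\E\varphi\big(z\,\bb_0(Y+Y')\big)\notag\\
&\le(C/\rho)^m\,\PP\big(\delta\|\bb_0(Y+Y')\|\le2\rho\big).\label{l2}
\end{align}

Now apply Lemma~\ref{pert} to $\bb_0=\bb-\dd$ and the vectors $\delta Y$, $\delta Y'$. The last probability is at most $e^{C(r+1)}\QQ(\delta\bb Y,C\rho)$. By \eqref{centre},
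$$\QQ(\delta\bb Y,C\rho)\le\PP(\delta\|\bb Y\|\le2C\rho).$$
Together with \eqref{l1} and \eqref{l2}, this proves the lemma. $\square$\medskip

\noindent{\bf Proof of Theorem~\ref{t1}.}
Put $\delta=\tau/\varepsilon$ and $p=p(\delta)$. We may assume that $p>0$. Fix $\rho=1/(8C_0)$, and take $\theta$ from Lemma~\ref{gain}. We repeatedly use that deleting independent summands does not decrease $\QQ$.

\emph{Step 1: a large and a small multiplier for each weight.} By Theorem~\ref{t2},
$$Q(F_a,\tau)\le\PP\Big(\Big\|\sum_{k\in T}\widetilde X_ka_k\Big\|\le\tau\Big).$$
Condition on the $(p/2)$-random set $I_0=\{k\in T:|\widetilde X_k|\ge\delta\}$, and delete the other summands. The remaining multipliers $\xi_k$ are i.i.d.\ and symmetric, with $|\xi_k|\ge\delta$. A second application of Theorem~\ref{t2} gives
$$Q(F_a,\tau)\le\PP\Big(\Big\|\sum_{k\in T'}(\xi_k-\xi_k')a_k\Big\|\le2\tau\Big),$$
where $T'$ is a $(p/4)$-random subset of $\{1,\dots,n\}$.

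Let $\mu\ge\delta$ be a median of $|\xi_1|$. The law of $|\xi_1|$ is an equal mixture of a law on $[\mu,\infty)$ and a law on $[\delta,\mu]$. Let $I_1$ be the set of $k\in T'$ for which $|\xi_k|$ comes from the first law and $|\xi_k'|$ from the second. This set is $(p/16)$-random. Put $b_k=\mu a_k/(2\tau)$. Deleting the summands outside $I_1$, we obtain $Q(F_a,\tau)\le\E f(I_1)$, where
$$f(I)=\E\QQ\Big(\sum_{k\in I}(w_k\sigma_k'+z_k\sigma_k)b_k,\,1\Big).$$
Here $w_k\ge1$ and $z_k\in[\delta/\mu,1]$ form two independent i.i.d.\ sequences, and $\QQ$ is computed with these sequences fixed.

\emph{Step 2: the gain.} Write $r(I)=r((b_k)_{k\in I})$. The family formed by all the vectors $w_kb_k$ and $z_kb_k$, $k\in I$, has effective dimension at least $r(I)$. Apply Lemma~\ref{gain} to this family, and keep only the indices for which both signs survive the thinning. We get
$$f(I)\le e^{1-c\,r(I)}\,\E f(I'),$$
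where $I'$ is a $\frac1{64}$-random subset of $I$. Since $r(I)$ is monotone in $I$, $J$ iterations give
\begin{equation}\label{it}
Q(F_a,\tau)\le e^J\,\E\big[e^{-cJr(I_*)}f(I_*)\big],
\end{equation}
where $I_*$ is a $(64^{-J}p/16)$-random subset of $\{1,\dots,n\}$.

\emph{Step 3: the loss.} Fix $I$, and choose $L$ of dimension $r(I)$ as in \eqref{rdef}. Let $I''$ be a $\theta$-random subset of $I$. By Markov's inequality, the family $(b_k)_{k\in I''}$ satisfies the assumption of Lemma~\ref{loss} with probability at least $1/2$. For every value of $I''$, deleting summands gives
$$f(I)\le\E\QQ\Big(\sum_{k\in I''}z_k\sigma_kb_k,\,1\Big).$$
Apply Lemma~\ref{loss}, with $\delta/\mu$ in place of $\delta$, to those $I''$ that satisfy its assumption, and average over them. Since $(\delta/\mu)b_k=a_k/(2\varepsilon)$ and $C_0\rho=1/8$, we obtain
$$f(I)\le e^{C(r(I)+1)}\,\PP\Big(\Big\|\sum_{k\in I''}Y_ka_k\Big\|\le\frac\varepsilon4\Big).$$
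The constant here does not depend on $J$. Choose $J$ so that $cJ\ge C$, and substitute in \eqref{it}. This gives
\begin{equation}\label{almost}
Q(F_a,\tau)\le C\,\PP\Big(\Big\|\sum_kY_k^{(\alpha)}a_k\Big\|\le\frac\varepsilon4\Big),\qquad\alpha=\frac{\theta\,64^{-J}p}{16}.
\end{equation}

\emph{Step 4: return to an infinitely divisible law.} Put $\ell=\alpha/32$. The characteristic function of $Y_k^{(\alpha)}$, divided by $e^{-\ell(1-\cos u)}$, equals
$$e^{\ell}\sum_{j=0}^\infty\frac{\cos^ju}{j!}\Big((1-\alpha)(-\ell)^j+\alpha e^{-1/16}\big(\tfrac1{16}-\ell\big)^j\Big).$$
All the coefficients are nonnegative, because $\alpha\le1/16$ implies $\ell/(\frac1{16}-\ell)=\alpha/(2-\alpha)\le\alpha e^{-1/16}$. So this ratio is a characteristic function. Hence $H^{2\ell}$ is a convolution factor of the law of the sum in \eqref{almost}. By \eqref{centre},
$$Q(F_a,\tau)\le C\,Q(H^{2\ell},\varepsilon/2)\le C\,H^{2\ell}\{\varepsilon B\}.$$
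Since $2\ell=cp$, inequality \eqref{main} is proved.

\emph{Step 5: the converse.} Suppose that $E$ has no finite cotype. By the Maurey--Pisier theorem \cite{MP}, for every $n$ there are $a_1,\dots,a_n\in E$ such that
$$\max_k|x_k|\le\Big\|\sum_kx_ka_k\Big\|\le2\max_k|x_k|,\qquad x\in\R^n.$$
For symmetric signs, this gives $Q(F_a,4)=1$. The measure $H^\lambda$ is the law of $\sum_k\eta_ka_k$, where the $\eta_k$ are i.i.d.\ and unbounded, with a law depending only on $\lambda$. If two linear combinations of the $a_k$ lie in one translate of $\varepsilon B$, their coefficients differ by at most $\varepsilon$. Therefore
$$Q(H^\lambda,\varepsilon)\le\Big(\sup_{u\in\R}\PP(|\eta_1-u|\le\varepsilon)\Big)^n,$$
and the right-hand side tends to zero as $n\to\infty$. $\square$

\end{document}
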